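# How far the error bound for the thresholded independence rule can be lowered

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-group normal classification when the correlation matrix is unknown and its largest eigenvalue is at most $c$. The group sizes are comparable, $p/n\to\infty$, $(\log p)^2/n\to0$, and the scaled mean difference has bounded norm. We find the asymptotic minimax error for every list of effect sizes. It depends on both $c$ and its integer part. For noninteger $c$ this gives the exact cut-off down to which the bound of Bak, Fenger-Grøn and Jensen can be extended. We also show that, for such $c$, no classifier built from the means and variances of the individual variables is minimax for all effect sizes. The optimal rule uses sample correlations and an exhaustive search.

## 1 Introduction

When variables far outnumber samples, classifiers commonly ignore the correlations and discard variables with small t-statistics. Bickel and Levina (2004) gave a theoretical basis for the first step, and Fan and Fan (2008) for the second. Bak, Fenger-Grøn and Jensen (2012) analysed the two steps together, with an upper bound $c$ on the largest eigenvalue as the only restriction on the correlations. Under conditions on the means, they showed that the thresholded independence rule has error at most

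$$\overline\Phi\Big(\frac1{2\sqrt c}\Big(\sum_{k:|\delta_k|>2\alpha}\delta_k^2\Big)^{1/2}\Big)+o_P(1).\tag{1.1}$$

Here $\delta_k$ is the scaled mean difference of variable $k$, and the threshold $\alpha$ is of larger order than $\sqrt{\log(p)/n}$. We ask how far (1.1) can be lowered when any classifier is allowed.

For independent variables, Donoho and Jin (2009), Jin (2009) and Ingster et al. (2009) located the boundary between error tending to zero and error tending to one half. Fan et al. (2013) treated sparse precision matrices. Li et al. (2016) used a sparse correlation graph to recover variables that marginal screening misses. These results do not give the limiting error under an eigenvalue bound alone. In multiple testing with independent noise, Abraham et al. (2024) showed that signals lying $z$ standard errors above the critical threshold are found with probability $\Phi(z)$. The same probability enters our formula.

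Correlation can harm signals near the threshold in two ways. It can load them on a common factor. This divides their contribution by $c$, but the signals already found then reveal the factor, and the factor reveals the others. Alternatively, it can make small groups of signals nearly identical. These are no easier to find than single variables, but a group has at most $\lfloor c\rfloor$ members. We prove that, for small effects and under the assumptions below, no correlation matrix is worse than a combination of the two.

Section 2 defines the classifier and states the results, Section 3 proves them, and Section 4 discusses their scope. Auxiliary inequalities are proved in the appendix.

## 2 Notation and main results

The training data are independent vectors $x_{ij}\sim N_p(\mu_i,\Sigma)$, $i=0,1$, $j\le n_i$. The matrix $\Sigma$ is positive definite, with variances $\sigma_k^2$ and correlation matrix $R$. Put $\delta_k=(\mu_{1k}-\mu_{0k})/\sigma_k$, $n=n_0+n_1$ and $m=n_0n_1/n$. Throughout we assume, for positive constants $\kappa_1,\kappa_2$, that

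$$\kappa_1\le n_0/n_1\le\kappa_2,\qquad p/n\to\infty,\qquad(\log p)^2/n\to0.\tag{2.1}$$

Let $T=\sqrt{2\log(p/m)}$. Then $T\to\infty$ and $T^4/m\to0$.

For a classifier $\xi$, let $W_i(\xi,\theta)$ be the probability, given the training data, of misclassifying a new observation from group $i$. Put $W=\max(W_0,W_1)$ and $\overline\Phi=1-\Phi$. Fix $c\ge1$ and $c_0>0$, write $q=\lfloor c\rfloor$, and define

$$\Theta=\{\theta=(\mu_0,\mu_1,\Sigma):\ \lambda_{\max}(R)\le c,\ |\delta|\le c_0\},$$

where $|\cdot|$ is the Euclidean norm. The subset $\Theta(\delta)$ consists of the parameters whose scaled mean difference equals a given $\delta$ up to order and signs.

Put $\pi_k=\Phi(\sqrt m|\delta_k|-T)$ and $A_0=\{k:\sqrt m|\delta_k|>2T\}$. For an index set $A$, let $M(\delta_A)$ be the infimum of $\delta_A^{\mathrm T}\Gamma^{-1}\delta_A$ over positive definite correlation matrices $\Gamma$ with $\lambda_{\max}(\Gamma)\le c$. It is zero if $A$ is empty. Define

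$$F(\delta)=\min_{A\supseteq A_0}\Big\{M(\delta_A)+\frac1q\sum_{k\notin A}\pi_k\delta_k^2\Big\},\qquad G(\delta)=\sum_{k=1}^p\delta_k^2\min\Big\{\frac1c,\frac{\pi_k}q\Big\}.$$

We now construct a classifier $\xi^*$ that depends on none of $c$, $c_0$ and $\delta$. Reserve $n'=\lceil mT^{-5/4}\rceil$ observations from each group for validation. For the remaining data, let $d$ be the difference of the group means and $m'$ the analogue of $m$. Orthonormal within-group contrasts give two batches of $\nu=\lfloor n/3\rfloor$ independent $N(0,\Sigma)$ vectors, independent of $d$.

The first batch gives variance estimates $s_k^2$, correlation estimates $\hat R_{jk}$ and statistics $t_k=\sqrt{m'}d_k/s_k$. With $\eta=T^{-1/2}+(\log p)^{1/2}n^{-1/4}$, put

$$\mathcal D=\{k:|t_k|>T+\eta\},\qquad\mathcal L=\{k:|t_k|>T-T^{1/4}\},$$

$$\mathcal P=\{k\in\mathcal L:\ T^{-1/4}\le|\hat R_{jk}|\le1-T^{-1/4}\text{ for some }j\in\mathcal L\}.$$

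Let $e_k\in\mathbb R^\nu$ hold the values of variable $k$ in the second batch. For a unit vector $v\in\mathbb R^{\mathcal D}$, put $y=\sum_{j\in\mathcal D}v_je_j/s_j$ and

$$\mathcal C(v)=\{k\in\mathcal L:\ |e_k^{\mathrm T}y|>T^{3/4}s_k|y|\},$$

$$\mathcal Q(v)=\{1\}\cup\{k:|\hat R_{jk}|\ge\tfrac12\text{ for some }j\in\mathcal D\cup\mathcal P\cup\mathcal C(v)\}.$$

Let $\mathcal N$ be a $1/T$-net of the unit sphere of $\mathbb R^{\mathcal D}$ with at most $(3T)^{\#\mathcal D}$ points. If $\mathcal D$ is empty, take $\mathcal N=\{0\}$ and $\mathcal C(0)=\emptyset$.

A *candidate* is an affine rule in the variables $\mathcal Q(v)$, for some $v\in\mathcal N$ with $\#\mathcal Q(v)\le b_n=mT^{-4/3}$. The classifier $\xi^*$ is a candidate that minimizes the larger of its two validation error rates. If there is no candidate, $\xi^*=0$.

**Theorem 1.** *Assume (2.1).*

*(i) Uniformly over $\Theta$, $\ W(\xi^*,\theta)\le\overline\Phi\big(\tfrac12\sqrt{F(\delta)}\big)+o_P(1)$.*

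*(ii) For every sequence of classifiers $\xi$ and every sequence $\delta$ with $|\delta|\le c_0$, there are $\theta\in\Theta(\delta)$ with $W(\xi,\theta)\ge\overline\Phi\big(\tfrac12\sqrt{F(\delta)}\big)-o_P(1)$.*

*(iii) We have $F(\delta)\ge G(\delta)$. If $\max_k|\delta_k|\to0$, then $F(\delta)=G(\delta)+o(1)$.*

In particular, $\inf_\xi\sup_{\theta\in\Theta(\delta)}E_\theta W(\xi,\theta)=\overline\Phi(\frac12\sqrt{F(\delta)})+o(1)$.

Call a classifier *marginal* if it uses the training data only through the two group means and the pooled variance of each variable. It may be any function of these $3p$ numbers and the new observation. The thresholded independence rule is marginal, also when its threshold is chosen from the t-statistics.

**Theorem 2.** *Assume (2.1). Fix $z\in\mathbb R$ and $0<\Lambda<c_0^2$, and put $\pi=\Phi(z)$. Let $\delta$ have $K$ entries equal to $(T+z)/\sqrt m$ and all others zero, where $q$ divides $K$ and $|\delta|^2\to\Lambda$. For every sequence of marginal classifiers there are $\theta\in\Theta(\delta)$ with*

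$$W(\xi,\theta)\ge\overline\Phi\bigg(\frac12\sqrt{\frac{\Lambda\pi}{q+(c-q)\pi}}\bigg)-o_P(1).$$

*If $c$ is not an integer, this limit is strictly larger than the minimax error $\overline\Phi\big(\frac12\sqrt{\Lambda\min\{1/c,\pi/q\}}\big)$.*

**Corollary 3.** *Assume (2.1), fix $z\in\mathbb R$, and replace $2\alpha$ in (1.1) by $(T+z)/\sqrt m$. Some classifier has $W$ bounded by (1.1) uniformly over $\Theta$ if and only if*

$$\Phi(z)\ge\lfloor c\rfloor/c.$$

*No marginal classifier has this property for any fixed $z$.*

*Remark 1.* Bak et al. (2012) restrict the number of expressed variables, either in total or near the threshold. Theorem 1 needs neither restriction. Their theorem, on the other hand, allows unbounded $|\delta|$ and requires only $\log(p)/n\to0$.

*Remark 2.* The minimax error jumps at the integers $c\ge2$. In the setting of Theorem 2 with $z=0$, the limit of $F$ is $\Lambda/2$ for every $c\in[1,2)$, and it is $\Lambda/4$ for $c=2$.

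## 3 Proofs

Both lower bounds rest on the following lemma. It allows an unknown mean to be replaced by its posterior expectation.

**Lemma 4.** *Let $\beta$ consist of a deterministic part and independent random blocks of norm at most $r_b$, where $\sum_br_b^2=O(1)$ and $\max_br_b\to0$. Given $\beta$, let $Y\sim N(\sqrt m\beta,I)$, and put $\bar\beta=E(\beta\mid Y)$. Then $|\bar\beta|^2=E|\bar\beta|^2+o_P(1)$.*

*Moreover, let $\xi$ be a $[0,1]$-valued function, which may depend on $Y$ and on variables independent of $(\beta,Y)$. Uniformly in $\xi$ and in bounded $a\in\mathbb R$,*

$$E\Big|\int\xi\,dN(a\beta,I)-\int\xi\,dN(a\bar\beta,I)\Big|\to0.\tag{3.1}$$

*Proof.* The blocks of $\bar\beta$ are independent, so $\operatorname{Var}|\bar\beta|^2\le\sum_br_b^4\to0$.

For (3.1), condition on $Y$ and $\xi$. Let $\beta,\beta'$ be independent posterior draws and put $X=(\beta-\bar\beta)^{\mathrm T}(\beta'-\bar\beta)$. The blocks remain independent under the posterior. Hence $|X|\le4\sum_br_b^2$ and $EX^2\le16\sum_br_b^4\to0$.

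Let $\phi_\beta$ be the density of $N(a\beta,I)$ with respect to $N(a\bar\beta,I)$, and let $\varsigma_\beta$ be the sign of the difference in (3.1). By the Cauchy–Schwarz inequality, the square of the conditional expectation in (3.1) is at most

$$\int\big(E[\varsigma_\beta(\phi_\beta-1)]\big)^2dN(a\bar\beta,I)=E\big[\varsigma_\beta\varsigma_{\beta'}(e^{a^2X}-1)\big]\le E|e^{a^2X}-1|\to0.\qquad\square$$

In both lower bounds we take unit variances and $\mu_i=a_i\delta$, with $a_0=-n_1/n$ and $a_1=n_0/n$. When $R$ is fixed, the difference of the sample means is $N(\delta,R/m)$. The overall mean and the residuals are independent of it, and their law does not depend on $\delta$.

We prove each bound under a prior on $\Theta(\delta)$. This suffices, because some point in the support has expected shortfall $E_\theta(\text{bound}-W)_+$ no larger than the prior average.

**Proof of Theorem 1(ii).** We may take $\delta_k\ge0$. Put $u_k=\sqrt m\delta_k$, and call an entry *faint* if $u_k\le1/T$. At most $c_0^2mT^2$ entries are not faint. Let $A$ be a minimizing set in $F$, with its faint entries removed. Removing entries does not increase $M$.

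Sort the entries outside $A$ that are not faint, and divide them into consecutive $q$-tuples. Fewer than $q$ entries are left over. Let tuple $b$ have mean $\bar u_b$ and range $\omega_b$. Since these entries lie in $[0,2T]$, we have $\bar u_b\le2T$ and $\sum_b\omega_b\le2T$.

Give each tuple a block of $J=\lfloor p/(mT^{10})\rfloor$ slots, each slot consisting of $q$ coordinates. The blocks use $O(pT^{-8})$ coordinates in all. The prior is as follows, with all choices independent.

- Each tuple goes to a uniformly chosen slot of its block.
- The other slots of the block are filled, in a fixed order, with entries assigned to that block from the smaller half of $\delta$. These entries satisfy $\delta_k^2\le2c_0^2/p$ and are faint.
- The remaining faint entries keep fixed positions and receive random signs.
- The entries of $A$ and the leftover entries are deterministic.

The matrix $R$ is fixed and block diagonal. On $A$ it attains $M(\delta_A)$ to within $1/n$. On each slot it equals $(1-T^{-2})\mathbf 1\mathbf 1^{\mathrm T}+T^{-2}I$, whose eigenvalues lie in $[T^{-2},q]$. Elsewhere it is the identity. Thus the prior is supported on $\Theta(\delta)$.

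Whiten the data by $R^{-1/2}$, and let $\beta$ be the whitened mean difference. In block $b$, the vector $\sqrt m\beta$ equals $L_b\mathbf e_\iota+f_\iota$. Here $\iota$ is the chosen slot, the $\mathbf e_i$ are orthonormal, and

$$L_b^2\le\frac{\bar u_b^2}{1-T^{-2}}+qT^2\omega_b^2,\qquad|f_\iota|^2\le T^2qJ\,\frac{2c_0^2m}p=O(T^{-8}).\tag{3.2}$$

Since $T^2\sum_b\omega_b^2\le4T^4=o(m)$, Lemma 4 applies.

We next bound $E|\bar\beta|^2$. The deterministic part contributes $M(\delta_A)+o(1)$. A faint entry with random sign has posterior mean $\delta_k\tanh(u_kY_k)$, so these entries contribute $O(T^{-2})$ in total. The fill vectors $f_\iota/\sqrt m$ have total squared norm $O(T^{-6})$. By Lemma 5(iii) and (3.2), the blocks therefore contribute at most

$$\frac1m\sum_b\bar u_b^2\,\Phi(L_b-T)+o(1).$$

At most $2T^2$ tuples have $\omega_b>1/T$, and they contribute $O(T^4/m)$. For any other tuple, $L_b^2\le\bar u_b^2+8+q$. Considering $\bar u_b\ge T/2$ and $\bar u_b<T/2$ separately gives $\Phi(L_b-T)\le\pi_k+o(1)$, uniformly for $k$ in the tuple. Also $q\bar u_b^2\le\sum_{k\in b}u_k^2$. Hence $E|\bar\beta|^2\le F(\delta)+o(1)$.

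By (3.1), $W_i$ is within $o_P(1)$ of the error of $\xi$ under $N(a_i\bar\beta,I)$. Since $a_1-a_0=1$, the Neyman–Pearson lemma shows that these two errors have average at least $\overline\Phi(|\bar\beta|/2)$. The first assertion of Lemma 4 completes the proof. $\square$

**Proof of Theorem 2.** Take $K'=K/q$ blocks of $J=\lfloor p/K\rfloor$ latent variables $y_k$ with unit variance. In each block, one uniformly chosen variable is a signal, with mean difference $(T+z)/\sqrt{m(1-T^{-2})}$. Let $\beta$ be the vector of latent mean differences, so that $|\beta|^2\to\Lambda/q$.

Put $\lambda=(c/q-1)/K'$. The noise of signal variable $k$ is $\sqrt{1-\lambda}\,g_k+\sqrt\lambda f$, where the $g_k$ and the common factor $f$ are independent standard normal variables. All other latent variables are independent.

Each $y_k$ produces $q$ observed variables $\sqrt{1-T^{-2}}\,y_k+T^{-1}g_{kl}$, $l\le q$, with fresh standard normal noise. Unused coordinates are pure noise. The observed correlation matrix has largest eigenvalue at most $(1-T^{-2})c+T^{-2}\le c$, so this is a prior on $\Theta(\delta)$.

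Let $P$ be the joint law of $\beta$ and the observed marginal training statistics. Let $P_0$ be the same law when $\lambda$ is replaced by zero in the training data. By rotation invariance of the fresh noise, the observed marginal statistics are generated from the latent ones by the same Markov kernel under both laws. Lemma 5(v) then gives $\mathrm{KL}(P\|P_0)=O(1)$. For any event $E$,

$$P(E)\log(1/P_0(E))\le\mathrm{KL}(P\|P_0)+\log2.$$

Thus $P_0(E_n)\to0$ implies $P(E_n)\to0$. With the new observation still drawn from the factor model, $W$ is a function of $\beta$ and the marginal statistics. It is therefore enough to prove the bound under $P_0$.

Average $\xi$ over the fresh noise of the new observation, so that it becomes a $[0,1]$-valued function of the new latent vector. Replacing $\sqrt{1-\lambda}$ by 1 in that vector changes its law by $O(\lambda\sqrt{K'})=o(1)$ in total variation. Given $f$, its law in group $i$ is then

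$$N\big((a_i+\gamma f)\beta,I\big),\qquad\gamma^2=(c/q-1)/|\beta|^2.$$

Under $P_0$, Lemma 4 applies, and Lemma 5(iii) gives $|\bar\beta|^2\le\pi\Lambda/q+o_P(1)$. Apply (3.1) for each $f$ and integrate over $f$. Up to $o_P(1)$, the errors become those under $N(a_i\bar\beta,I+\gamma^2\bar\beta\bar\beta^{\mathrm T})$. The squared Mahalanobis distance between these two laws is

$$\frac{|\bar\beta|^2}{1+\gamma^2|\bar\beta|^2}\le\frac{\Lambda\pi}{q+(c-q)\pi}+o_P(1).$$

This proves the bound. Finally, $\pi/(q+(c-q)\pi)$ is less than $1/c$ because $\pi<1$, and it is less than $\pi/q$ when $c>q$. $\square$

**Proof of Theorem 1(i).** All estimates below are uniform over $\Theta$. We may take $\sigma_k=1$. Condition on a first batch for which the bounds of Lemma 5(iv) hold. The error $\rho$ in those bounds satisfies $T\rho=o(\eta)$, and $\eta\to0$. Put

$$\delta_*=T/\sqrt m,\qquad k_*=\delta_*^{-2},\qquad u=\sqrt{m'}\delta,\qquad Y=\sqrt{m'}d\sim N(u,R).$$

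Let $I_k=1(|Y_k|>T+2\eta)$ and $\pi'_k=EI_k$. If $I_k=1$, then $k\in\mathcal D$. Since $m'/m=1-O(T^{-5/4})$, we have $\max_k|\pi_k'-\pi_k|\to0$.

*Step 1: the screened sets are small.* Call $k$ *null* if $|u_k|\le1/T$. We have $\mathcal L\subseteq\mathcal L'=\{k:|Y_k|>T-2T^{1/4}\}$.

At most $4c_0^2k_*$ indices have $|u_k|>T/2$. At most $c_0^2mT^2$ further indices are non-null, and each lies in $\mathcal L'$ with probability at most $2\overline\Phi(T/2-2T^{1/4})$. So the expected number of non-null indices in $\mathcal L'$ is $O(k_*)$.

A null index lies in $\mathcal D$ with probability at most $2\overline\Phi(T+\eta/4)\le(m/p)e^{-\sqrt T/4}$. It lies in $\mathcal L'$ with probability at most $(m/p)\exp(3T^{5/4})$. Hence

$$E\#\mathcal D=O(k_*),\qquad E\#\mathcal L'=O\big(m\exp(3T^{5/4})\big).\tag{3.3}$$

A pair counted in $\mathcal P$ has $\frac12T^{-1/4}\le|R_{jk}|\le1-\frac12T^{-1/4}$. By Lemma 5(i), each index has at most $4c\sqrt T$ such partners. Pairs with a non-null member therefore contribute $O_P(k_*\sqrt T)$ indices. For a pair of null indices, a tail bound for $\pm Y_j\pm Y_k$ shows that both lie in $\mathcal L'$ with probability at most

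$$2\exp\Big(-\frac{(T-3T^{1/4})^2}{2-\frac12T^{-1/4}}\Big)\le\frac mp\exp(-T^{7/4}/10).$$

Thus $\#\mathcal P=O_P(mT^{-3/2})$.

Now let $v\in\mathcal N$ be chosen using $Y$, the first batch and auxiliary independent variables. Put $\tilde v_j=v_j/s_j$, extended by zero outside $\mathcal D$, and

$$\sigma_y^2=\tilde v^{\mathrm T}R\tilde v,\qquad r_k=(R\tilde v)_k/\sigma_y,\qquad\chi=|y|/\sigma_y.$$

Then $\sum_kr_k^2\le c$, and $\sqrt\nu/2\le\chi\le2\sqrt\nu$ with probability tending to one. Given $Y$, $v$ and $y$,

$$e_k^{\mathrm T}y/|y|\sim N(r_k\chi,\,1-r_k^2).$$

At most $16c\chi^2T^{-3/2}$ indices have $|r_k|\chi>T^{3/4}/4$. Any other index of $\mathcal L$ enters $\mathcal C(v)$ with conditional probability at most $\exp(-T^{3/2}/32)$. By (3.3), $\#\mathcal C(v)=O_P(mT^{-3/2})$. Each index has at most $16c$ partners with $|\hat R_{jk}|\ge\frac12$, so

$$P(\#\mathcal Q(v)\le b_n)\to1.\tag{3.4}$$

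Conversely, $|(R\tilde v)_k|\ge T^{-1/8}\delta_*$ makes $|r_k|\chi$ at least a constant times $T^{7/8}$. Therefore

$$\max_kP\big(k\in\mathcal L\setminus\mathcal C(v),\ |(R\tilde v)_k|\ge T^{-1/8}\delta_*\big)\to0.\tag{3.5}$$

*Step 2: a deterministic partition of the signals.* Fix $h\ge2\max(1,c_0)$, and fix $0<\epsilon<1/3$ with $c<(q+1)(1-\epsilon^2)^2$. We write $C_h$ for constants depending only on $h$, $c$ and $c_0$.

Let $\mathcal S=\{k:\sqrt m|\delta_k|\ge T-h\}$. For large $n$ we have $\#\mathcal S\le2c_0^2k_*$, and $\pi_k'\ge\pi_0:=\overline\Phi(h)/2$ on $\mathcal S$. Also $P(k\in\mathcal L)\to1$ uniformly on $\mathcal S$.

Call $j,k\in\mathcal S$ *twins* if $|R_{jk}|>1-\epsilon^2$. By Lemma 5(i) and the choice of $\epsilon$, each index has at most $q$ twins, itself included. Write $R_{\mathcal S\mathcal S}=H+N$, where $H$ contains the twin entries. In operator norm, $\|H\|\le q$ and $\|N\|\le2c$. Define

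$$\mathcal V=\{w\in\mathbb R^{\mathcal S}:|w|\le h,\ |w_j|\le h\delta_*\text{ for }j\notin A_0\},$$

$$B_1=\{k\in\mathcal S:\max_j|N_{kj}|>\epsilon^2\},\qquad B_2=\Big\{k\in\mathcal S\setminus B_1:\sum_jN_{kj}^2>\epsilon^3\Big\}.$$

We use a greedy argument in the style of Frieze and Kannan (1999). Start with $B'=A_0\cup B_1\cup B_2$. Whenever some $w\in\mathcal V$ has $|(Nw)_k|>\epsilon\delta_*$ for more than $\epsilon k_*$ indices $k\in\mathcal S\setminus B'$, add those indices to $B'$. The process stops after $\ell\le2c_0^2/\epsilon$ steps. Call the vectors used $v^1,\dots,v^\ell$.

Let $B$ be the set of all twins of members of $B'$, and put $U=\mathcal S\setminus B$. No member of $U$ is a twin of a member of $B$. Indeed, if $k$ is a twin of a twin of $i\in B'$, then $|R_{ik}|>1-4\epsilon^2>\epsilon^2$. So either $k$ is a twin of $i$, or $k\in B_1$.

Let $w'$ be supported on $U$ with $|w'_k|\le2\delta_*$, and let $w\in\mathcal V$. The stopping rule and the Cauchy–Schwarz inequality give

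$$|w'^{\mathrm T}Nw|\le2\delta_*\big(\epsilon\delta_*\#\mathcal S+2ch\sqrt{\epsilon k_*}\big)\le C_h\sqrt\epsilon.\tag{3.6}$$

*Step 3: one direction finds nearly all of $B$.* Put $\hat v^l_j=v^l_jI_j/\pi_j'$. With independent standard normal variables $\gamma_l$ and $g_j$, let

$$V=\sum_{l\le\ell}\gamma_l\hat v^l+\delta_*(g_jI_j)_{j\in\mathcal S}.$$

This vector is supported on $\mathcal D$, and $E|V|^2=O(1)$ for fixed $h$ and $\epsilon$. Given $Y$, the variable $(RV)_k$ is centred normal with variance

$$\tau_k^2=\sum_l(R\hat v^l)_k^2+\delta_*^2\sum_{j\in\mathcal S}R_{kj}^2I_j.$$

Suppose $k\in B_2$, and put $\varrho=\sum_jN_{kj}^2>\epsilon^3$. The sum $\sum_jN_{kj}^2I_j$ has mean at least $\pi_0\varrho$. By Lemma 5(ii), its variance is at most $c\epsilon^4\varrho$. Chebyshev's inequality gives $\tau_k^2\ge\delta_*^2\pi_0\epsilon^3/2$, except with probability $C_h\epsilon$.

Suppose instead that $k$ was added in step $l$, so that $\sum_jN_{kj}^2\le\epsilon^3$. If a twin $j$ of $k$ has $I_j=1$, then $\tau_k\ge\delta_*/2$. Otherwise $(R\hat v^l)_k=(N\hat v^l)_k$. The variable $(N\hat v^l)_k$ has mean $(Nv^l)_k$, which exceeds $\epsilon\delta_*$ in absolute value. Since $\pi_j'\to1$ uniformly on $A_0$, Lemma 5(ii) bounds its variance by

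$$\frac c{\pi_0}\Big(h^2\delta_*^2\epsilon^3+o(1)\sum_jN_{kj}^2(v_j^l)^2\Big).$$

The last sum, added over all $k$ and $l$, is at most $\ell ch^2$. Apply Chebyshev's inequality again and combine the two cases. For some $\epsilon'>0$ depending on $h$ and $\epsilon$,

$$E\#\{k\in B'\setminus(A_0\cup B_1):\tau_k<\epsilon'\delta_*\}\le C_h\epsilon k_*+o(k_*).$$

Since $|V|=O_P(1)$, the probability that $\tau_k\ge\epsilon'\delta_*$ and $|(RV)_k|<2T^{-1/8}\delta_*|V|$ tends to zero uniformly in $k$.

Let $v$ be a point of $\mathcal N$ nearest to $V/|V|$, chosen arbitrarily if $V=0$. When $V\ne0$, we have $\big|\tilde v-V/|V|\big|\le2/T$. The vectors $R\tilde v$ and $RV/|V|$ then differ by more than $T^{-1/8}\delta_*$ in at most $4c^2T^{-7/4}k_*$ coordinates. By (3.5), $\mathcal C(v)$ misses on average at most $C_h\epsilon k_*+o(k_*)$ members of $B'\setminus(A_0\cup B_1)$.

A member of $B_1$ has a partner in $\mathcal S$ with $\epsilon^2<|R_{jk}|\le1-\epsilon^2$. It belongs to $\mathcal P$ whenever both lie in $\mathcal L$, which has probability tending to one. A member of $A_0$ belongs to $\mathcal D$ with probability tending to one. Finally, $\mathcal Q(v)$ contains every twin of every index found so far. Hence

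$$E\#(B\setminus\mathcal Q(v))\le C_h\epsilon k_*+o(k_*),\qquad\max_{k\in A_0}P(k\notin\mathcal Q(v))\to0.\tag{3.7}$$

*Step 4: a good candidate exists.* Put $\psi(w)=2w^{\mathrm T}\delta-w^{\mathrm T}Rw$. Take the vector $w^0$ and the norm $\|\cdot\|_*$ of Lemma 5(vi) for the set $B$. Obtain $w^1\in\mathcal V$ from $w^0$ by setting to zero the entries outside $A_0$ that exceed $h\delta_*$ in absolute value.

This does not increase $\|\cdot\|_*$. Since $|\delta_j|\le2\delta_*$ outside $A_0$, it changes the inner product with $\delta$ by at most $2|w^0|^2/h$. Therefore

$$\psi(w^1)\ge M(\delta_B)-16c_0^2/h.$$

Let $w^2_k=\delta_kI_k/q$ on $U$, and let $w^2$ vanish elsewhere. Then $w^2\in\mathcal V$, and its support lies in $\mathcal D$. There are no twins between $U$ and $B$, and $\|H\|\le q$. Together with (3.6), this gives

$$\psi(w^1+w^2)\ge\psi(w^1)+\frac1q\sum_{k\in U}\delta_k^2I_k-C_h\sqrt\epsilon.$$

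By Lemma 5(ii), the sum has variance $O(\delta_*^2)$, so it equals $\sum_{k\in U}\pi_k\delta_k^2+o_P(1)$. Also $\sum_{k\notin\mathcal S}\pi_k\delta_k^2\le c_0^2\overline\Phi(h)$. Taking $A=B$ in the definition of $F$, we obtain

$$\psi(w^1+w^2)\ge F(\delta)-16c_0^2/h-c_0^2\overline\Phi(h)-C_h\sqrt\epsilon-o_P(1).\tag{3.8}$$

Let $w$ be the restriction of $w^1+w^2$ to $\mathcal Q(v)$. By (3.7), $E|w-w^1-w^2|^2\le C_h\epsilon+o(1)$. Hence $E|\psi(w)-\psi(w^1+w^2)|\le C_h\sqrt\epsilon+o(1)$.

If $\psi(w)>0$, the affine rule with weights $w$ and the true midpoint has both errors equal to

$$\overline\Phi\Big(\frac{w^{\mathrm T}\delta}{2(w^{\mathrm T}Rw)^{1/2}}\Big)\le\overline\Phi\big(\tfrac12\sqrt{\psi(w)}\big).$$

Otherwise, a rule based on variable 1 has both errors at most one half. By (3.4), these rules are candidates with probability tending to one. Now let $n\to\infty$, then $\epsilon\to0$, then $h\to\infty$. It follows from (3.8) that the infimum of $W$ over the candidates is at most $\overline\Phi(\frac12\sqrt{F(\delta)})+o_P(1)$.

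*Step 5: validation.* If a candidate exists, then $\#\mathcal D\le b_n$, so $\#\mathcal N\le(3T)^{b_n}$. By Sauer's lemma, the candidates split any $n'$ points in at most $\exp(O(b_n\log T))=\exp(o(n'))$ ways.

For a class that splits $n'$ points in at most $S$ ways, the Vapnik–Chervonenkis inequality bounds the probability that some empirical frequency is in error by more than $t$ by $8Se^{-n't^2/32}$ (Devroye et al. 1996, Theorem 12.5). The validation data are independent of the candidate class. Both validation error rates are therefore uniformly consistent, and $W(\xi^*,\theta)$ is within $o_P(1)$ of the infimum in Step 4. $\square$

**Proof of Theorem 1(iii) and Corollary 3.** The inequality $M(\delta_A)\ge|\delta_A|^2/c$ gives $F\ge G$. If $\max_k|\delta_k|\to0$, take $A=A_0\cup\{k:\pi_k\ge q/c\}$. Lemma 5(vi), together with $\pi_k\ge\Phi(T)$ on $A_0$, gives $F\le G+o(1)$.

If $\Phi(z)\ge q/c$, every variable above the cut-off has weight $1/c$ in $G$, so $\xi^*$ satisfies the bound. If $\Phi(z)<q/c$, choose $z'>z$ with $\Phi(z')<q/c$, and take $\delta$ as in Theorem 2 with $z'$ in place of $z$. Then $F(\delta)\to\Lambda\Phi(z')/q<\Lambda/c$, and Theorem 1(ii) rules out every classifier. For marginal classifiers, apply Theorem 2 with any $z'>z$. $\square$

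## 4 Discussion

For noninteger $c$, the lowest cut-off of the form $(T+z)/\sqrt m$ that is possible in (1.1) has $z=z_c=\Phi^{-1}(\lfloor c\rfloor/c)$. At this signal strength, thresholding at $T$ misses a fraction $1-\lfloor c\rfloor/c$ of the signals. Nevertheless, the worst-case error of $\xi^*$ is asymptotically the same as if all parameters were known. By Theorem 2, a marginal classifier retains at most a fraction $c/(2c-\lfloor c\rfloor)$ of the optimal squared separation. This fraction tends to $2/3$ as $c$ increases to 2.

| $c$ | $z_c$ | signals missed by thresholding | squared separation retained, at most |
|---|---|---|---|
| 1.1 | 1.34 | 0.09 | 0.92 |
| 1.5 | 0.43 | 0.33 | 0.75 |
| 1.9 | 0.07 | 0.47 | 0.68 |
| 2.5 | 0.84 | 0.20 | 0.83 |
| 2.9 | 0.49 | 0.31 | 0.76 |

Table 1: Limiting values for equal signals of size $(T+z_c)/\sqrt m$. The last column refers to marginal classifiers and is relative to the minimax value.

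For $1<c<2$, the example in Theorem 2 has all eigenvalues in $[1-o(1),c]$. The failure of marginal rules is thus not caused by near singularity. For $c\ge2$ our lower bounds use a smallest eigenvalue of order $T^{-2}$, which the eigenvalue condition of Bak et al. (2012) permits.

Several parts of the argument have precedents. The prior with one signal per block is used by Abraham et al. (2024). The set $\mathcal P$ is a simple case of the joint screening of correlated variables in Jin et al. (2014), and the last step in forming $\mathcal Q(v)$ resembles the screening of Li et al. (2016). The minimax exchange in Lemma 5(vi) is that of robust discriminant analysis (Kim et al. 2006). The new ingredient is the partition in Steps 2 and 3, which needs no sparsity of $R$ or of its inverse.

We do not claim that Theorem 2 gives the exact worst case for marginal rules. We also do not know whether the minimax error can be attained in polynomial time, and the constants in $\xi^*$ were chosen for the proof rather than for practical use.

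## Appendix

**Lemma 5.** *Let $R$ be a correlation matrix with $\lambda_{\max}(R)\le c$, and assume (2.1).*

*(i) We have $\sum_kR_{jk}^2\le c$ for every $j$, and $\overline\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$.*

*(ii) If $Z\sim N(0,R)$, then $\operatorname{Var}\sum_jf_j(Z_j)\le c\sum_j\operatorname{Var}f_j(Z_j)$.*

*(iii) Let $\iota$ be uniform on $\{1,\dots,J\}$, where $2\log J=T^2+O(\log T)$. Let $Y\sim N(L\mathbf e_\iota+f_\iota,I)$, with orthonormal $\mathbf e_i$ and $\max_i|f_i|\to0$. Uniformly in $L\ge0$,*
$$E|E(\mathbf e_\iota\mid Y)|^2\le\Phi(L-T)+o(1).$$

*(iv) With probability tending to one, all $|s_k/\sigma_k-1|$ and all $|\hat R_{jk}-R_{jk}|$ are at most $\rho=C\sqrt{\log(p)/n}$, where $C$ is an absolute constant.*

*(v) Consider $K'$ variables with unit variances, given means and common correlation $\lambda\in[0,\frac12]$. The Kullback–Leibler divergence of the law of their group means and pooled variances from the corresponding law for $\lambda=0$ is $O(K'\lambda)$.*

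*(vi) Let $\mathcal R$ be the set of positive semidefinite correlation matrices on $B$ with largest eigenvalue at most $c$, and put $\|w\|_*^2=\max_{\Gamma\in\mathcal R}w^{\mathrm T}\Gamma w$. Setting coordinates to zero does not increase $\|w\|_*$. There is a $w^0$ with $|w^0|\le2|\delta_B|$ and*
$$2w^{0\mathrm T}\delta_B-\|w^0\|_*^2=M(\delta_B).$$
*If $|\delta|\le c_0$ and $\max_k|\delta_k|\to0$, then $M(\delta_B)=|\delta_B|^2/c+o(1)$ uniformly in $B$.*

*Proof of (i).* The sum equals $(R^2)_{jj}\le cR_{jj}$. The tail bound is standard.

*Proof of (ii).* Expand each $f_j$ in orthonormal Hermite polynomials, and let $\alpha_r$ be the vector of coefficients of degree $r$. The variance is $\sum_{r\ge1}\alpha_r^{\mathrm T}R^{\circ r}\alpha_r$, where $\circ$ denotes entrywise operations. By the Schur product theorem, $cI-R^{\circ r}=(cI-R)\circ R^{\circ(r-1)}$ is positive semidefinite.

*Proof of (iii).* The left side is $E\sum_iP(\iota=i\mid Y)^2$. This is at most the largest possible probability of guessing $\iota$ correctly. Removing the $f_i$ changes that probability by $o(1)$, by a total variation bound. The best guess then maximizes $\mathbf e_i^{\mathrm T}Y$, and the maximum of $J-1$ independent standard normal variables is $T+o_P(1)$.

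*Proof of (iv).* Apply the chi-square tail bounds of Laurent and Massart (2000) to the standardized variables and to their pairwise sums and differences. Then take a union bound.

*Proof of (v).* Each vector of group means contributes $-\frac12\log\det\Gamma\le-\frac12K'\log(1-\lambda)$, where $\Gamma$ is the equicorrelation matrix. The variances are independent of the means. They are determined by the norms $|\sqrt{1-\lambda}\,g_k+\sqrt\lambda f|$, with independent standard normal vectors $g_k,f\in\mathbb R^{n-2}$. The reference law is obtained by replacing $f$ with independent copies $f_k$.

By rotation invariance, we may replace $f$ and $f_k$ by $|f|\mathbf e$ and $|f_k|\mathbf e$ for a fixed unit vector $\mathbf e$. Joint convexity and data processing then bound the divergence by

$$\sum_k\frac{\lambda E(|f|-|f_k|)^2}{2(1-\lambda)}\le\frac{K'\lambda}{1-\lambda},$$

since $\operatorname{Var}|f|\le1$.

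*Proof of (vi).* The set $\mathcal R$ is compact and convex, contains $I$, and is invariant under sign changes of the variables. So $\|\cdot\|_*$ is a sign-invariant norm with $\|w\|_*\ge|w|$, and the first claim follows by convexity. The minimax theorem gives

$$\max_w\big(2w^{\mathrm T}\delta_B-\|w\|_*^2\big)=\min_{\Gamma\in\mathcal R}\sup_w\big(2w^{\mathrm T}\delta_B-w^{\mathrm T}\Gamma w\big).$$

The right side equals $M(\delta_B)$, as is seen by replacing a singular $\Gamma$ with $(1-t)\Gamma+tI$ and letting $t\downarrow0$. A maximizer satisfies $|w^0|^2\le2w^{0\mathrm T}\delta_B$, which gives the bound on its norm.

For the last claim, we always have $|\delta_B|^2/c\le M(\delta_B)\le|\delta_B|^2$. We may therefore assume $|\delta_B|^2>\max_k|\delta_k|$. Then $v=\delta_B/|\delta_B|$ satisfies $\max_kv_k^2\to0$, and the diagonal entries of $I+(c-1)vv^{\mathrm T}$ lie in $[1,1+o(1)]$. The associated correlation matrix $\Gamma$ belongs to $\mathcal R$ and satisfies $\delta_B^{\mathrm T}\Gamma^{-1}\delta_B=|\delta_B|^2/c+o(1)$. $\square$
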